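# Zeroth-Order Stochastic Convex Bandits with $d^{2/3}$ Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a polynomial-time algorithm for stochastic bandit convex optimisation on any convex body. In dimension $d$ and over $n$ rounds, its regret is $O(d^{1.5}\sqrt n\,\mathrm{polylog}(n))$ and it looks at its observations only $O(d^{2/3}\,\mathrm{polylog}(n))$ times. The loss need only be convex and bounded.

**Keywords:** Batched bandits, zeroth-order convex optimisation, acceleration.

## 1. Introduction

A learner is given a convex body $\mathcal K\subset\mathbb R^d$ and faces an unknown convex loss $\mathcal L:\mathcal K\to[0,1]$. In round $t\le n$ it plays $X_t\in\mathcal K$ and sees $\mathcal L(X_t)+\xi_t$. Conditionally on everything that precedes it, the noise satisfies $\mathbb E[\xi_t]=0$ and $\mathbb E[\exp(\xi_t^2)]\le2$. The regret is $\mathfrak R_n=\mathbb E[\sum_{t=1}^n(\mathcal L(X_t)-\mathcal L_\star)]$, where $\mathcal L_\star=\inf_{\mathcal K}\mathcal L$.

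A *batch* is an interval of rounds whose actions are drawn independently from one distribution, with the length and the distribution fixed when the interval begins. The number of batches measures how often the learner must wait for feedback.

Lattimore and György (2021) proved that $\mathfrak R_n=\tilde O(d^{4.5}\sqrt n)$ using $\tilde O(d^2)$ sequential cuts. Newton methods have since reached $\tilde O(d^{1.5}\sqrt n)$ by updating after every round. Even with exact gradients, the best cutting-plane methods take order $d$ sequential steps. The main result attains the regret of the Newton methods with a number of batches that is sublinear in the dimension.

**Theorem 1** *For every convex body $\mathcal K\subset\mathbb R^d$ and every $n\ge2$, there is an algorithm that uses at most $\mathrm{const}\cdot d^{2/3}\log(n)^4$ batches and satisfies*
$$\mathfrak R_n\le\mathrm{const}\cdot d^{1.5}\sqrt n\,\log(n)^{4.5}\,.$$

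Here and below, const is a universal constant that may change between appearances. The regret matches, up to logarithms, the best published bound we know for general bodies. It does not improve that bound, and smaller exponents have been reported for the Euclidean ball. The advance is in the number of batches, for which we know of no earlier bound $d^{1-\Omega(1)}\mathrm{polylog}(n)$ accompanying any $\mathrm{poly}(d)\sqrt n$ regret. The exponent $2/3$ cannot be reduced below $1/2$ (Section 9).

It suffices to treat rounded bodies and long horizons. The parameter $R=\Theta(d\log(n)^{2.5})$ is defined in Section 3.

**Theorem 2** *Suppose that $n\ge R^2$ and $B_1\subset\mathcal K\subset B_n$, where $B_\rho$ is the centred Euclidean ball of radius $\rho$. Then Algorithm 2 satisfies both bounds in Theorem 1.*

Indeed, when $n<R^2$ any fixed action has regret at most $n\le R\sqrt n$. Otherwise, John's theorem gives coordinates in which $B_1\subset\mathcal K\subset B_d\subset B_n$. Averaging the actions yields a consequence for parallel optimisation.

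**Corollary 3** *For $\epsilon\in(0,1/2)$, a point with expected error at most $\epsilon$ can be found with $\tilde O(d^3/\epsilon^2)$ noisy evaluations made in $O(d^{2/3}\log(d/\epsilon)^4)$ batches.*

**Organisation** Related work and preliminaries come first. Section 4 explains the idea and the surrogate losses. Section 5 builds a proximal oracle, which the algorithm in Section 6 calls repeatedly. Theorem 2 is proved in Section 7, and Section 8 treats the running time. The remaining proofs are in the appendices.

## 2. Related work

**Convex bandits** The first $\mathrm{poly}(d)\sqrt n$ bound in this setting is due to Agarwal et al. (2013). The exponent $1.5$ was obtained by Lattimore and György (2023) without constraints, by Fokkema et al. (2024) with constraints, and by Bakhtiari et al. (2026) for adversarial losses. Rajaraman and Han (2026) proved a lower bound of $\Omega(d^{4/3}\sqrt n)$.

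Obozov et al. (2027) find an $\epsilon$-optimal point with $\tilde O(d^{2.71}/\epsilon^2)$ evaluations, without controlling the regret or the running time. Their method runs a Newton phase and then a separate accelerated phase. They also report a regret of $\tilde O(d^{1.409}\sqrt n)$ on the ball, due to Peng and Wu.

**Limited adaptivity** With finitely many arms, $O(\log\log n)$ batches suffice (Perchet et al., 2016; Gao et al., 2019). Convex losses are harder, even without noise. For Lipschitz losses on the ball and $\mathrm{poly}(d)$ exact gradients per stage, Bubeck et al. (2019) gave a method with $\tilde O(d^{1/3}\epsilon^{-2/3})$ stages. They conjectured that it is optimal until cutting planes take over at $\epsilon\approx1/d$. Corollary 3 is polynomially better than both when $\epsilon=d^{-p}$ with $p>1/2$.

Obozov et al. (2027) mention recent work of Peng and Wu on parallel optimisation with exact oracles. We have not seen it, and so claim no priority for the noise-free case.

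**Borrowed tools** The surrogate loss comes from Bubeck et al. (2017) and Lattimore and György (2021). Its quadratic version is from Lattimore and György (2023). Extending the loss through the gauge of $\mathcal K$ follows Fokkema et al. (2024).

The acceleration scheme is that of Monteiro and Svaiter (2013), with the ball oracles of Carmon et al. (2020) and the damped steps of Carmon et al. (2022). Bubeck et al. (2019) and Carmon et al. (2023) implement ball oracles by reweighting Gaussian samples. The new part here is a way to accelerate while the geometry is being learned from noisy values.

## 3. Preliminaries

**Notation** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric $M$, write $\|x\|_M^2=x^\top Mx$. The vectors $Z,Z',Z_i$ are independent standard Gaussians. Gradients of convex functions are understood almost everywhere.

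**Constants** Fix a sufficiently small universal constant $c>0$ and then a sufficiently large universal constant $C$. Let
$$L=\lceil C\log n\rceil,\qquad r=L^{-1/2},\qquad R=10^5dL^{5/2},\qquad\lambda=\frac r{6R},$$
$$\theta=\Big(\frac rR\Big)^{2/3},\qquad\eta=\frac{cR}{L\sqrt{dn}},\qquad\nu=\frac{10^{-6}R^2}{\eta n}\,.$$
The assumptions of Theorem 2 hold from now on, so $n$ exceeds any required universal constant. Direct calculation gives $\eta\le1/4$, $r\le\theta R$ and $\theta\sqrt d\le10^{-3}L^{-2}$. Moreover,
$$\theta\sqrt{a\nu}\le r/500\quad\text{and}\quad\sqrt{a\nu}\le R/500\qquad\text{whenever }a\le4\theta\eta n\,.\tag{1}$$

**Orlicz norms** Let $\|W\|_{\psi_1}=\inf\{b>0:\mathbb E\exp(|W|/b)\le2\}$. Suppose that $W_1,\dots,W_m$ are adapted and have conditional $\psi_1$-norm at most $b$. For $0<x\le m$, with probability at least $1-2e^{-x}$,
$$\max_{k\le m}\Big|\sum_{i\le k}(W_i-\mathbb E_{i-1}W_i)\Big|\le\mathrm{const}\cdot b\sqrt{mx}\,.\tag{2}$$
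This martingale form of Bernstein's inequality follows from Vershynin (2018, Proposition 2.7.1) and the maximal inequality for non-negative supermartingales.

**Extending the loss function** Let $\pi(x)=\min\{s\ge1:x/s\in(1-1/n)\mathcal K\}$ and $\Pi(x)=x/\pi(x)$. Define
$$h(x)=n^{-3}\|x\|^2+n^5(\pi(x)^2-1)+n^5(\|x\|-n)_+^2\,,\qquad f=\mathcal L\circ\Pi+h\,.$$
The learner knows $h$, so playing $\Pi(x)$ gives a noisy value of $f(x)$. The next lemma is proved in Appendix A.

**Lemma 4** *The function $f$ is convex on $\mathbb R^d$ and has a minimiser $x_\star$, with value $f_\star\in[0,1]$. For all $x$,*

*(a) $n^5(\|x\|-n)_+^2\le f(x)\le1+6n^5\|x\|^2$ and $\|\nabla f(x)\|\le25n^5(1+\|x\|)$;*

*(b) $\mathcal L(\Pi(x))-\mathcal L_\star\le f(x)-f_\star+2/n$.*

**Smoothing and local coordinates** For positive definite $Q$, let
$$F(x,Q)=\mathbb Ef(x+Q^{-1/2}Z)\,.$$
This function is smooth and convex in $x$. By Jensen's inequality, it is at least $f(x)$ and is non-increasing in $Q$ for the semidefinite order.

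The *local coordinates* at $(x,Q)$ are given by $u\mapsto x+Q^{-1/2}u$. Call a convex function $\varphi$ *tame* if $0\le\varphi(u)\le n^{10}(1+\|u\|^2)$. If $\|x\|\le n^2$ and $Q\succeq n^{-2}I$, then $f$ and $f-f_\star$ are tame in local coordinates, by Lemma 4.

For tame $\varphi$, put $\phi(u)=\mathbb E\varphi(u+Z)$. Gaussian integration by parts gives
$$\nabla\phi(u)=\mathbb E[\varphi(u+Z)Z],\qquad\nabla^2\phi(u)=\mathbb E[\nabla\varphi(u+Z)Z^\top]=\mathbb E[\varphi(u+Z)(ZZ^\top-I)]\,.\tag{3}$$
Since $L+d\le\sqrt n$, Cauchy–Schwarz shows that
$$\phi,\ \|\nabla\phi\|,\ \|\nabla^2\phi\|\le n^{11}\quad\text{on }B_{2\sqrt L}\,.\tag{4}$$

## 4. Outline and surrogate losses

**Acceleration** One batch from a Gaussian reveals the smoothed loss within distance $r$ of its centre, measured in local coordinates. Newton methods keep the minimiser within distance $R$ in the same coordinates. Acceleration with a ball oracle covers that distance in about $(R/r)^{2/3}$ steps.

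The difficulty is that the Gaussian must be learned during the run. Acceleration accumulates every increase of the smoothed loss, and noisy Hessian estimates would cause such increases. The algorithm therefore keeps two matrices. The first, $P_k$, sums the Hessian estimates. The second, $Q_k$, is a weighted sum of $P_1,\dots,P_k$ and defines the smoothing. Since $Q_k$ only grows, updating it can only lower the smoothed loss. This decrease pays for most of the error in the surrogate, and a log-determinant argument handles the rest.

**A surrogate loss** In the next three lemmas, $\varphi$ is tame, $\phi(u)=\mathbb E\varphi(u+Z)$, $g=\nabla\phi(\mathbf 0)$ and $H=\nabla^2\phi(\mathbf 0)$. The proofs are in Appendix B.

**Lemma 5** *Let $\zeta=n^{-5}$ and $u,u'\in B_r$ with $\|u-u'\|\le r$. Then*
$$\phi(u')\le2\phi(u)+\zeta\qquad\text{and}\qquad\nabla^2\phi(u')\preceq2\nabla^2\phi(u)+\zeta I\,.$$

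**Lemma 6** *If $\|z\|\le3R$, then*
$$\phi(\mathbf 0)+\langle g,z\rangle+\frac\lambda2\|z\|_H^2\le\varphi(z)+2\operatorname{tr}(H)+n^{-4}\,.$$

**Lemma 7** *If $0\preceq S\preceq12\theta I$, then*
$$\mathbb E\varphi((I-S)^{1/2}Z)\le\phi(\mathbf 0)-\frac16\operatorname{tr}(HS)+n^{-4}\,.$$

**Estimation** A *batch of weight $a$ at $(x,Q)$* lasts $m=\lceil a/\eta+dL\rceil$ rounds. Its $i$th action is $\Pi(x+Q^{-1/2}Z_i)$, and $Y_i$ is the resulting observation clipped to $[-\sqrt L,\sqrt L]$. Let
$$\phi(u)=F(x+Q^{-1/2}u,Q),\qquad\phi_h(u)=\mathbb Eh(x+Q^{-1/2}(u+Z)),\qquad\mathcal R_u(z)=e^{\langle z,u\rangle-\|u\|^2/2}\,.$$
The derivatives of $\phi$ are estimated by
$$\hat g(u)=\nabla\phi_h(u)+\frac1m\sum_{i=1}^mY_i(Z_i-u)\min(e^2,\mathcal R_u(Z_i))\,,$$
$$\hat H=\nabla^2\phi_h(\mathbf 0)+\frac1m\sum_{i=1}^mY_i(Z_iZ_i^\top-I)\,.$$
The derivatives of $\phi_h$ need no observations. The analysis allows them to be computed with an error of norm at most $n^{-3}$, keeping $\hat H$ symmetric. Call the batch *accurate* if
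$$\sup_{u\in B_r}\|\hat g(u)-\nabla\phi(u)\|\le\sqrt{\nu/a}\qquad\text{and}\qquad\|\hat H-\nabla^2\phi(\mathbf 0)\|\le\sqrt{\nu/a}\,.$$

**Lemma 8** *Conditionally on the past, a batch of weight $a\le4\theta\eta n$ is accurate with probability at least $1-n^{-3}$.*

The proof is in Appendix C.

## 5. Proximal oracle

The oracle takes an approximate proximal step from a point $y$. It doubles the step size and the sample size together until the step is long or the weight reaches a cap. This limits the number of rounds spent where the loss is large.

**Algorithm 1: Proximal oracle**

> **input:** point $y$, matrix $Q$ and cap $\bar a$
>
> **for** $a=2^{-L}\bar a,\ 2^{-L+1}\bar a,\ \dots,\ \bar a$:
> 1. play a batch of weight $a$ at $(y,Q)$
> 2. find $u\in B_r$ with $\|u+\theta a\hat g(u)\|\le2\theta\sqrt{a\nu}$
> 3. **if** $a=\bar a$ or $\|u\|\ge r/8$, **return** $a$ and $w=y+Q^{-1/2}u$

**Lemma 9** *Suppose that $\|y\|\le n^2$, $Q\succeq n^{-2}I$, $\bar a\le4\theta\eta n$ and every batch is accurate. Then the point sought in line 2 always exists, and the output satisfies:*

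*(a) $\|w-y\|_Q\le r$;*

*(b) $a=\bar a$ or $\|w-y\|_Q\ge r/8$;*

*(c) $\|(w-y)/\theta+aQ^{-1}\nabla F(w,Q)\|_Q\le3\sqrt{a\nu}$.*

**Proof** Work in local coordinates at $(y,Q)$. Let $u_a$ minimise the $1$-strongly convex function $\Psi_a(u)=\frac12\|u\|^2+\theta a\phi(u)$. We show by induction that $\|u_a\|\le r/2$ for every weight that is tried. For the first weight, Eq. (4) gives
$$\|u_a\|\le\|\nabla\Psi_a(\mathbf 0)\|\le2^{-L}n^{12}\le r/2\,.$$

Suppose that $\|u_a\|\le r/2$. By accuracy, $u_a$ passes the test in line 2, and any $u$ that passes it satisfies
$$\|u-u_a\|\le\|\nabla\Psi_a(u)\|\le3\theta\sqrt{a\nu}\,.\tag{5}$$
If the oracle does not return, then $\|u_a\|\le r/8+3r/500\le r/4$ by Eq. (1). Since $\nabla\Psi_{2a}(u_a)=-u_a$, strong convexity gives $\|u_{2a}\|\le2\|u_a\|\le r/2$. This completes the induction.

Parts (a) and (b) hold by construction, and (c) is the second inequality in Eq. (5). ∎

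## 6. Algorithm

The algorithm maintains an iterate $x_k$, a total weight $A_k$, a smoothing matrix $Q_k$ and a quadratic model $\Gamma_k$ with Hessian $P_k$.

**Algorithm 2**

> **let** $x_1=\mathbf 0$, $A_1=R^2n^{-7}$, $P_1=Rn^{-2}I$, $Q_1=P_1/4$ and $\Gamma_1(z)=\frac12\|z\|_{P_1}^2$
>
> **for** $k=1,2,\dots,\lfloor L/\theta\rfloor$:
> 1. let $v_k=\arg\min\Gamma_k$ and $y_k=(1-\theta)x_k+\theta v_k$
> 2. run Algorithm 1 on $y_k$, $Q_k$ and $\bar a_k=\theta A_k/(1-\theta)$ to obtain $a_k$ and $w_k$
> 3. play a new batch of weight $a_k$ at $(w_k,Q_k)$, and let $\hat g_k=Q_k^{1/2}\hat g(\mathbf 0)$ and $\hat H_k=Q_k^{1/2}\hat HQ_k^{1/2}$
> 4. let $\Gamma_{k+1}(z)=\Gamma_k(z)+a_k\big(\langle\hat g_k,z-w_k\rangle+\frac\lambda2\|z-w_k\|^2_{\hat H_k}\big)$ and $P_{k+1}=P_k+\lambda a_k\hat H_k$
> 5. let $A_{k+1}=A_k+a_k$ and $s_k=a_k/A_{k+1}$
> 6. let $x_{k+1}=x_k+\frac{s_k}\theta(w_k-x_k)$ and $Q_{k+1}=Q_k+\frac{s_k}LP_{k+1}$

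Play stops after round $n$. If before then some $P_k$ is not positive definite, the oracle fails or the loop ends, the algorithm *aborts* and plays $\mathbf 0$ in a final batch. Note that $s_k\le\theta$, with equality exactly when $a_k=\bar a_k$.

## 7. Proof of Theorem 2

An iteration has at most $L+2$ batches, so the total is always at most
$$1+(L+2)L/\theta\le\mathrm{const}\cdot d^{2/3}L^4\,.$$
It remains to show that the algorithm is unlikely to abort and to bound its regret.

For the analysis, let the iteration in progress at round $n$ finish with fictitious noiseless observations. Iteration $j$ uses at least $a_j/\eta$ rounds, so every iteration $k$ that is started satisfies $A_k\le A_1+\eta n\le2\eta n$. Hence
$$\bar a_k\le4\theta\eta n,\qquad A_{k+1}\le4\eta n\le n,\qquad\sum_{j\le k}s_j\le\log\frac{A_{k+1}}{A_1}\le\frac L8\,.\tag{6}$$
Write $F_k=F(\cdot,Q_k)$, $g_k=\nabla F_k(w_k)$ and $H_k=\nabla^2F_k(w_k)\succeq0$. Define
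$$\bar P_k=P_1+\lambda\sum_{j<k}a_jH_j\,,\qquad e_k(u)=a_k\Big(\langle\hat g_k-g_k,u\rangle+\frac\lambda2\|u\|^2_{\hat H_k-H_k}\Big)\,.$$

**Step 1: Good event** The following lemma is proved in Appendix C.

**Lemma 10** *There is an event $G$ of probability at least $1-1/n$ on which every batch is accurate and the following holds for all $k$ and all $z\in B_{n^2}$. Let $(u_j)$ be any of the three sequences $u_j=z$, $u_j=z-w_j$ or $u_j=v_j-w_j$. If $Q_j\preceq n^{20}I$ and $\|u_j\|_{Q_j}\le3R$ for all $j\le k$, then*
$$\Big|\sum_{j\le k}e_j(u_j)\Big|\le R^2/20\,.$$

Assume that $G$ holds until the last display of the proof.

**Step 2: The invariant** Consider the decreasing level sets
$$\mathcal S_k=\{z:A_k(f(z)-f_\star)\le R^2/4\}\,.$$
They contain $x_\star$, and $\mathcal S_1\subset B_{2n}$ by Lemma 4(a). We prove by induction that
$$Q_1\preceq Q_k\preceq\tfrac12\bar P_k\preceq P_k\preceq\tfrac32\bar P_k\preceq n^{20}I\tag{7}$$
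and that, for every $z\in\mathcal S_k$,
$$A_k\big(F_k(x_k)-f(z)\big)+\frac12\|z-v_k\|_{P_k}^2+\frac1{6\theta^2}\sum_{j<k}\|w_j-y_j\|_{Q_j}^2\le\frac{R^2}4\,.\tag{8}$$
For $k=1$, Eq. (7) is immediate. Eq. (8) holds because, for $z\in B_{2n}$,
$$A_1F_1(\mathbf 0)+\Gamma_1(z)\le1+24dR+2R\le R^2/1000\,.\tag{9}$$

Suppose both claims hold at all indices $j\le k$. Taking $z=x_\star$ gives
$$A_j(F_j(x_j)-f_\star)\le R^2/4\,,\tag{10}$$
so $x_j\in\mathcal S_j$ because $f\le F_j$. For $z\in\mathcal S_j$, the first term of Eq. (8) is at least $-R^2/4$, and hence $\|z-v_j\|_{P_j}\le R$. In particular $\|x_j-v_j\|_{Q_j}\le R$.

Since $\|x_j\|\le2n$ and $Q_j\succeq n^{-2}I$, it follows that $\|y_j\|\le n^2$. Lemma 9 therefore applies, and
$$\|w_j-x_j\|_{Q_j}\le2\theta R,\qquad\|v_j-w_j\|_{Q_j}\le3R,\qquad\|z-w_j\|_{Q_j}\le3R\quad(z\in\mathcal S_j)\,.\tag{11}$$
Also $\|w_j\|\le n^2$, so $f$ is tame in local coordinates at $(w_j,Q_j)$.

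**Step 3: The matrices** Let $\|z\|_{\bar P_{k+1}}=R$. Then $z\in B_{n^2}$ and $\|z\|_{Q_j}\le R$ for all $j\le k$. By Lemma 10,
$$|z^\top(P_{k+1}-\bar P_{k+1})z|=\Big|\sum_{j\le k}\big(e_j(z)+e_j(-z)\big)\Big|\le R^2/10\,.$$
Thus $\frac12\bar P_{k+1}\preceq P_{k+1}\preceq\frac32\bar P_{k+1}$. By Eq. (6),
$$Q_1\preceq Q_{k+1}\preceq\tfrac14P_1+\tfrac18\cdot\tfrac32\bar P_{k+1}\preceq\tfrac12\bar P_{k+1}\,.$$
For a unit vector $u$, Eq. (3), Cauchy–Schwarz and Lemma 4(a) give
$$u^\top H_ju=\mathbb E\big[\langle\nabla f(w_j+Q_j^{-1/2}Z),u\rangle\langle Z,Q_j^{1/2}u\rangle\big]\le n^8\|Q_j\|^{1/2}\,.$$
Hence $\|\bar P_{k+1}\|\le1+n^9\|\bar P_{k+1}\|^{1/2}$, so $\|\bar P_{k+1}\|\le4n^{18}$. This proves Eq. (7) at $k+1$.

Using $1-x\le-\log x$ on eigenvalues, we also obtain
$$\sum_{j\le k}a_j\operatorname{tr}(H_jP_{j+1}^{-1})\le\frac2\lambda\sum_{j\le k}\operatorname{tr}(I-\bar P_j\bar P_{j+1}^{-1})\le\frac2\lambda\log\frac{\det\bar P_{k+1}}{\det P_1}\le\frac{2dL}\lambda\,.\tag{12}$$

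**Step 4: The potential** Define
$$\Phi_j=A_jF_j(x_j)-\sum_{i<j}a_iF_i(w_i)-\min\Gamma_j\,.$$
Fix $j\le k$ and change coordinates linearly so that $Q_j=I$. Drop the index $j$, and mark the index $j+1$ with a plus. Let $p=(w-y)/\theta$ and $b=\sqrt{a\nu}$. By Lemma 9(c), $\|p+ag\|\le3b$.

*The model.* Accuracy and Eqs. (1) and (11) give $\|\nabla e(v-w)\|\le2b$ and $\|\nabla^2e\|\le\lambda b\le1/4$. Since $P\succeq I$ and $H\succeq0$, for every $u$,
$$\Gamma_+(v+u)\ge\min\Gamma+a\langle g,v-w\rangle+e(v-w)+\langle ag+\nabla e(v-w),u\rangle+\tfrac38\|u\|^2\,.$$
Minimising over $u$ yields
$$\min\Gamma_+-\min\Gamma\ge a\langle g,v-w\rangle+e(v-w)-\tfrac23(\|p\|+5b)^2\,.\tag{13}$$

*The smoothed loss.* Let
$$\gamma=s/\theta\le1,\qquad M=I-\big(I+P_+/(24L)\big)^{-1},\qquad S=12\theta M\,.$$
Then $0\preceq M\preceq I$ and $M\succeq I-24LP_+^{-1}$. All matrices in the next display are functions of $P_+$. Since $24s\le1$, comparing eigenvalues shows that
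$$Q_+^{-1}=(I+sP_+/L)^{-1}\preceq I-24sM=I-2\gamma S\preceq(I-\gamma S)^2\preceq\big((1-\gamma)I+\gamma(I-S)^{1/2}\big)^2\,.$$
Now use monotonicity of the smoothing, convexity of $f$ and then Lemma 7:
$$\begin{aligned}F_+(x_+)&\le(1-\gamma)F(x)+\gamma\,\mathbb Ef(w+(I-S)^{1/2}Z)\\&\le(1-\gamma)F(x)+\gamma\big(F(w)-2\theta\operatorname{tr}(HM)+n^{-4}\big)\,.\end{aligned}$$
Multiply by $A_+=A+a$ and use $A_+\gamma=a/\theta$ to get
$$A_+F_+(x_+)-AF(x)-aF(w)\le a\,\frac{1-\theta}\theta\big(F(w)-F(x)\big)-2a\operatorname{tr}(HM)+\frac a{\theta n^4}\,.\tag{14}$$
The definition of $y$ gives $\frac{1-\theta}\theta(w-x)=p+v-w$. By convexity of $F$,
$$a\,\frac{1-\theta}\theta\big(F(w)-F(x)\big)\le a\langle g,v-w\rangle+\langle ag,p\rangle\le a\langle g,v-w\rangle-\|p\|^2+3b\|p\|\,.\tag{15}$$

*One iteration.* Young's inequality gives
$$-\|p\|^2+3b\|p\|+\tfrac23(\|p\|+5b)^2\le-\tfrac16\|p\|^2+160b^2\,.$$
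Combining Eqs. (13) to (15) and returning to the original coordinates,
$$\begin{aligned}\Phi_{j+1}-\Phi_j\le{}&-\frac{\|w_j-y_j\|_{Q_j}^2}{6\theta^2}-2a_j\operatorname{tr}(H_jQ_j^{-1})+48La_j\operatorname{tr}(H_jP_{j+1}^{-1})\\&+160\nu a_j-e_j(v_j-w_j)+\frac{a_j}{\theta n^4}\,.\end{aligned}\tag{16}$$

*Closing the induction.* Let $z\in\mathcal S_{k+1}$. Then $z\in\mathcal S_j$ for every $j\le k$, so Eq. (11) allows Lemma 6 to be used at each $(w_j,Q_j)$. Since $f\ge0$,
$$\sum_{j\le k}a_jF_j(w_j)+\Gamma_{k+1}(z)\le\Gamma_1(z)+A_{k+1}f(z)+\sum_{j\le k}\Big(2a_j\operatorname{tr}(H_jQ_j^{-1})+e_j(z-w_j)+\frac{a_j}{n^4}\Big)\,.$$
Add this to the sum of Eq. (16) over $j\le k$, and substitute
$$\Gamma_{k+1}(z)=\min\Gamma_{k+1}+\tfrac12\|z-v_{k+1}\|^2_{P_{k+1}}\,.$$
The terms $\operatorname{tr}(H_jQ_j^{-1})$ cancel. By Eqs. (6), (9) and (12) and Lemma 10, the left side of Eq. (8) at $k+1$ is at most
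$$\frac{R^2}{1000}+\frac{96dL^2}\lambda+640\nu\eta n+\frac{R^2}{10}+1\,.$$
The second term equals $576\cdot10^{-5}R^2$ and the third equals $64\cdot10^{-5}R^2$. The total is below $R^2/4$, which completes the induction.

**Step 5: Bounding the number of iterations** An iteration with $a_j=\bar a_j$ has $s_j=\theta$, so by Eq. (6) there are at most $L/(8\theta)$ of these. Every other iteration has $\|w_j-y_j\|_{Q_j}\ge r/8$. By Eq. (8) with $z=x_\star$, their number is at most $96\theta^2R^2/r^2=96/\theta$.

The sum of these counts is less than $\lfloor L/\theta\rfloor$, so the loop is not exhausted. Eq. (7) and Lemma 9 exclude the other reasons to abort.

**Step 6: Combining** By Lemma 9 and Eq. (1), $a_k\|g_k\|_{Q_k^{-1}}\le2r/\theta$. Convexity and Eqs. (10) and (11) then give
$$a_k(F_k(w_k)-f_\star)\le a_k(F_k(x_k)-f_\star)+a_k\langle g_k,w_k-x_k\rangle\le\frac{\theta R^2}2+4rR\le5\theta R^2\,.$$
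Every batch in iteration $k$ is centred at $w_k$ or $y_k$. By Lemma 4(b), and Lemma 5 applied to $f-f_\star$, the mean regret of its sampling distribution is at most
$$\min\big(1,\ 2(F_k(w_k)-f_\star)+3/n\big)\,.$$
The iteration lasts at most $3a_k/\eta+2dL^2$ rounds, and there are at most $L/\theta$ iterations. Outside $G$, the mean regret of each round is at most $1$. Therefore
$$\mathfrak R_n\le n\,\mathbb P(G^c)+\frac{30LR^2}\eta+36+\frac{2dL^3}\theta\le\mathrm{const}\cdot d^{1.5}\sqrt n\,L^{4.5}\,,$$
where the last step uses $2dL^3/\theta\le R^2\le R\sqrt n$. ∎

## 8. Computation

Count arithmetic operations, Gaussian draws and evaluations of $\pi$ as single steps. A membership oracle gives $\pi$ to any precision by bisection. Besides linear algebra, three tasks need attention.

**Rounding** Given a separation oracle and bounds on the inner and outer radii, the ellipsoid method finds coordinates with $B_1\subset\mathcal K\subset B_{(d+1)\sqrt d}$ in polynomial time (Grötschel et al., 2012, Theorem 4.6.1). This is enough for Theorem 2.

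**The known part of the loss** On $G$, the function $h$ is tame in all local coordinates that are used. Its derivatives in Eq. (3) are therefore expectations of variables with polynomially bounded variance. Sample means with $\mathrm{poly}(n)$ draws achieve accuracy $n^{-3}$ in all evaluations, except with probability $1/n$. That event adds at most $1$ to the regret.

**The proximal step** Use the notation in the proof of Lemma 9, and put $\tau=\theta\sqrt{a\nu}$ and $D(u)=u+\theta a\hat g(u)$. Starting at $\mathbf 0$, repeat $u\leftarrow u-\kappa D(u)$ with $\kappa=n^{-14}$ until $\|D(u)\|\le2\tau$.

On $B_r$ we have $\|D-\nabla\Psi_a\|\le\tau$ and $I\preceq\nabla^2\Psi_a\preceq n^{13}I$. After a step, the distance to $u_a$ is thus at most $(1-\kappa)\|u-u_a\|+\kappa\tau$. The iterates stay within $r/2$ of $u_a$, and hence in $B_r$.

Each step lowers $\Psi_a$ by at least $\kappa\|D(u)\|^2/4\ge\kappa\tau^2$. Since $\Psi_a\ge0$ and both $\Psi_a(\mathbf 0)$ and $1/\tau$ are polynomial in $n$, so is the number of steps. If this budget is exceeded or an iterate leaves $B_r$, the oracle reports failure.

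## 9. Discussion

**Lower bound** Bubeck et al. (2019, Theorem 1) construct random Lipschitz convex functions on the unit ball with the following property. With constant probability, a method with $N\lesssim\sqrt{d/\log^3d}$ stages of $\mathrm{poly}(d)$ exact first-order queries visits only points that are $\Omega(N^{-1/2})$-suboptimal. For $n=d^4$ this forces regret $\Omega(d^{3.75})$, whereas Theorem 1 gives $\tilde O(d^{3.5})$. The optimal exponent of $d$ in the number of batches therefore lies in $[1/2,2/3]$. We have not determined it.

**Delays** If observations arrive up to $D$ rounds late, the learner can wait $D$ rounds after each batch. Its regret is then $\tilde O(d^{1.5}\sqrt n+d^{2/3}D)$.

## Appendix A. Proof of Lemma 4

Every point of $(1-1/n)\mathcal K$ is the centre of a ball of radius $1/n$ inside $\mathcal K$. On $(1-1/n)\mathcal K$, the loss is therefore a supremum of affine functions whose slopes $g$ satisfy $\|g\|\le n$. For such a slope, consider
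$$q(x,s)=\langle g,x\rangle/s+n^{-3}\|x\|^2+n^5s^2$$
on the convex set $\{(x,s):s\ge\pi(x)\}$, where $s\ge1$ and $\|x\|\le ns$. Its second derivative in direction $(u,t)$ is at least
$$2n^{-3}\|u\|^2-2n|t|\|u\|+2(n^5-n^2)t^2\ge0\,.$$
Also $\partial_sq\ge2n^5-n^2>0$.

Taking the supremum shows that $\mathcal L(x/s)+n^{-3}\|x\|^2+n^5s^2$ is jointly convex and non-decreasing in $s$. Its minimum over $s\ge\pi(x)$ is attained at $s=\pi(x)$ and is convex in $x$. Adding the convex function $n^5(\|x\|-n)_+^2-n^5$ gives $f$.

The bounds on $f$ in (a) follow from $0\le\pi(x)^2-1\le4\|x\|^2$. They imply that a minimiser exists and that $f_\star\in[0,1]$. With $\rho=1+\|x\|$, convexity and $f\ge0$ give
$$\|\nabla f(x)\|\le\frac1\rho\max_{B_{2\rho}}f\le25n^5\rho\,.$$

Finally, $f((1-1/n)x)\le\mathcal L(x)+2/n$ for $x\in\mathcal K$. Hence $f_\star\le\mathcal L_\star+2/n$, and (b) follows from $h\ge0$. ∎

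## Appendix B. Properties of the surrogate

**Proof of Lemma 5** Let $\delta=u'-u$. If $\psi=\mathbb EJ(\cdot+Z)$ for a positive function $J$ of polynomial growth, then
$$\chi(t)=\log\psi(u+t\delta)+\frac{t^2\|\delta\|^2}2=\log\mathbb E\big[J(u+Z)e^{t\langle Z,\delta\rangle}\big]$$
is convex. This applies to $\psi=\phi+\zeta$. By passing to the limit, $\chi$ is also convex for $\psi=v^\top\nabla^2\phi\,v+\zeta$ with $v$ a unit vector, because the second difference quotients of $\varphi$ are non-negative.

In both cases, Eq. (4) gives $\zeta\le\psi\le2n^{11}$ at $u$ and $u+L\delta$. Therefore
$$\log\frac{\psi(u')}{\psi(u)}\le\chi(1)-\chi(0)\le\frac{\chi(L)-\chi(0)}L\le\frac{17\log n}L+\frac12\le\log2\,.\qquad∎$$

**Proof of Lemma 6** Let $t=2\lambda$, so that $\|tz\|\le r$. By convexity,
$$\varphi(z)\ge\phi(\mathbf 0)+\frac{\mathbb E\varphi(tz+(1-t)Z)-\phi(\mathbf 0)}t\,.$$
The right side is the surrogate of Lattimore and György (2021). Convexity, Eq. (3) and Lemma 5 give
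$$\mathbb E\varphi(tz+(1-t)Z)\ge\phi(tz)-t\operatorname{tr}\nabla^2\phi(tz)\ge\phi(tz)-t(2\operatorname{tr}H+d\zeta)\,.$$
Lemma 5 also gives $\nabla^2\phi\succeq(H-\zeta I)/2$ on $B_r$. By Taylor's theorem,
$$\phi(tz)\ge\phi(\mathbf 0)+t\langle g,z\rangle+\frac{t^2}4\big(\|z\|_H^2-\zeta\|z\|^2\big)\,.$$
Combine the three displays and use $\zeta(d+t\|z\|^2/4)\le\zeta(d+R)\le n^{-4}$. ∎

**Proof of Lemma 7** Let $J(u)=\mathbb E\varphi(u+S^{1/2}Z')-\varphi(u)$, which is non-negative by Jensen's inequality. Then
$$\phi(\mathbf 0)-\mathbb E\varphi((I-S)^{1/2}Z)=\mathbb EJ((I-S)^{1/2}Z)=\mathbb E[J(Z)\varrho(Z)]\,,$$
where $\varrho$ is the density of $\mathcal N(\mathbf 0,I-S)$ relative to $\mathcal N(\mathbf 0,I)$.

Put $E=(I-S)^{-1}-I\succeq0$, so that $\|E\|_F\le24\theta\sqrt d\le1/(40L^2)$. We have
$$\log\varrho(Z)=\tfrac12\log\det(I+E)-\tfrac12Z^\top EZ\ge\tfrac12(\operatorname{tr}E-Z^\top EZ)-\tfrac14\|E\|_F^2\,.$$
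By Laurent and Massart (2000, Lemma 1), with probability at least $1-e^{-L}$,
$$Z^\top EZ-\operatorname{tr}E\le2\|E\|_F\sqrt L+2\|E\|L\,,$$
and on this event $\varrho(Z)\ge1/2$. Tameness gives $\mathbb EJ(Z)^2\le n^{22}$. By Cauchy–Schwarz,
$$\mathbb E[J(Z)\varrho(Z)]\ge\tfrac12\mathbb EJ(Z)-n^{11}e^{-L/2}\ge\tfrac12\mathbb EJ(Z)-n^{-4}\,.$$
Finally, convexity and Eq. (3) give
$$\mathbb EJ(Z)=\mathbb E\varphi((I+S)^{1/2}Z)-\mathbb E\varphi(Z)\ge\operatorname{tr}\big(H((I+S)^{1/2}-I)\big)\ge\tfrac13\operatorname{tr}(HS)\,.\qquad∎$$

## Appendix C. Concentration

**Proof of Lemma 8** Note that $dL\le m\le n$. Let $\ell(u)=\mathcal L(\Pi(x+Q^{-1/2}u))\in[0,1]$ and $\phi_\ell=\phi-\phi_h$. Then
$$\nabla\phi_\ell(u)=\mathbb E[\ell(Z)(Z-u)\mathcal R_u(Z)]\,,\qquad\nabla^2\phi_\ell(\mathbf 0)=\mathbb E[\ell(Z)(ZZ^\top-I)]\,.$$
Fix $u\in B_r$ and a unit vector $v$, and consider the summands
$$Y_i\langle Z_i-u,v\rangle\min(e^2,\mathcal R_u(Z_i))\qquad\text{and}\qquad Y_i(\langle Z_i,v\rangle^2-1)\,.$$

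First consider their bias. By the noise assumption, clipping changes the mean of an observation, given the past and $Z_i$, by at most $e^{-L/4}$. By a change of measure and Cauchy–Schwarz, truncating $\mathcal R_u$ contributes at most
$$\mathbb E\big[|\langle Z,v\rangle|\,\mathbf 1(\langle Z,u\rangle>1)\big]\le e^{-L/4}\,.$$
The conditional means are therefore within $n^{-3}$ of $\langle\nabla\phi_\ell(u),v\rangle$ and $v^\top\nabla^2\phi_\ell(\mathbf 0)v$.

Both summands have conditional $\psi_1$-norm at most $\mathrm{const}\sqrt L$. By Eq. (2) with $x=dL$, the centred averages are at most $\mathrm{const}\cdot L\sqrt{d/m}$ in magnitude, except with probability $4e^{-dL}$.

Take a union bound over an $n^{-3}$-net of $B_r$ and a $1/4$-net of the unit sphere. There are at most $(27n^3)^d$ pairs. Passing from the second net to vector and operator norms costs a factor of at most $2$.

Except with probability $ne^{-dL}$, all $\|Z_i\|^2\le5dL$. In that case the empirical part of $\hat g$ and $\nabla\phi_\ell$ are both $n$-Lipschitz on $B_r$, so passing from the first net to $B_r$ costs at most $2n^{-2}$.

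Thus, with probability at least $1-n^{-3}$, both estimation errors are at most $\mathrm{const}\cdot L\sqrt{d/m}$, including the bias and numerical error. Since $m\ge a/\eta$ and $L^2d\eta=10^6c^2\nu$, this is at most $\sqrt{\nu/a}$ for small enough $c$. ∎

**Proof of Lemma 10** There are at most $n$ batches. By Eq. (6) and Lemma 8, they are all accurate except with probability $n^{-2}$.

Fix $z$ and one of the three sequences. Each of $u_j$, $a_j$ and $Q_j$ is determined before the batch in line 3 of iteration $j$. Let $m_j$ be the length of that batch and $\tilde u_j=Q_j^{1/2}u_j$. Consider
$$\sum_{j\le k}e_j(u_j)\,\mathbf 1(\|\tilde u_j\|\le4R)\,.$$
Apart from bias and numerical errors, which total at most $1$, this is a sum of the conditionally centred versions of
$$\frac{a_j}{m_j}Y_i\Big(\langle Z_i,\tilde u_j\rangle+\frac\lambda2\big(\langle Z_i,\tilde u_j\rangle^2-\|\tilde u_j\|^2\big)\Big)\mathbf 1(\|\tilde u_j\|\le4R)\,.$$
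There are at most $2n$ such terms. Since $a_j/m_j\le\eta$ and $4\lambda R\le1$, each has conditional $\psi_1$-norm at most $\mathrm{const}\cdot\eta R\sqrt L$. By Eq. (2), except with probability $2e^{-dL}$, the sum is bounded in magnitude for all $k$ by
$$1+\mathrm{const}\cdot\eta RL\sqrt{dn}=1+\mathrm{const}\cdot cR^2\le R^2/40\,.$$
A union bound over the three sequences and an $n^{-15}$-net of $B_{n^2}$, which has at most $(3n^{17})^d$ points, fails with probability at most $n^{-2}$.

Now let $z$ and $k$ satisfy the hypotheses of the lemma. Replacing $z$ by the nearest net point moves each $u_j$ by at most $n^{-5}$ in the $Q_j$-norm, so all indicators at the net point equal one. By accuracy and Eq. (1), $e_j$ is $R$-Lipschitz in that norm on $\{u:\|u\|_{Q_j}\le4R\}$. The replacement therefore changes the sum by at most $nRn^{-5}\le1$, which gives the bound $R^2/20$. ∎
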